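\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\uniq}{\mathcal{U}}
\newcommand{\clus}{\mathcal{C}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{\Large Quadratic Query Complexity of Semi-Supervised $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

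\begin{abstract}
We study how many same-cluster queries are needed to approximate Euclidean $k$-means efficiently. With an oracle that tells whether two points share a cluster in an optimal solution, a $(1+\varepsilon)$-approximation can be computed from $\poly(k/\varepsilon)$ queries, in time polynomial in the input size and $1/\varepsilon$. The best known lower bound on the number of queries is $\Omega(k/\polylog k)$. We show that the optimal exponent of $k$ for such algorithms is exactly $2$, assuming $\NP\not\subseteq\Ppoly$. More precisely, for every $\delta>0$, no randomized polynomial-time algorithm finds a $(1+k^{-\delta})$-approximation with $k^{2-\delta}$ queries. This holds even for instances with at most $2k$ points, dimension at most $k^{\delta}$, and a unique optimal clustering. Under a subexponential hardness assumption, it holds already when $1/\varepsilon$ and the dimension are polylogarithmic in $k$. Since a nearly linear number of cluster labels suffices, pairwise supervision is more expensive than labels by a factor of nearly $k$. The proof combines a Reed--Solomon code with hard-core bits to make the optimal clusters computationally unpredictable.
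\end{abstract}

\section{Introduction}
\label{sec:intro}

When a dataset has many classes, an annotator may be unable to name the class of an item and still be able to say whether two items belong together. Pairwise feedback of this kind has long been used to guide clustering algorithms \citep{wagstaff2001}. \citet{ashtiani2016} formalized it as a \emph{same-cluster oracle} and observed that it has computational value: under a margin condition, a small number of queries makes NP-hard instances of $k$-means tractable. Their model has since been studied without the margin condition \citep{ailon2018}, for clusters that are not too small \citep{chien2018}, with guarantees on the fraction of misclassified points \citep{gamlath2018}, and with an unknown number of clusters \citep{li2021}. In this work, we determine how the number of queries must grow with the number of clusters.

The underlying problem is to partition a set $P\subset\R^{d}$ of $n$ points into a family $\clus$ of $k$ nonempty clusters that minimizes
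\begin{align}
\label{eq:cost}
\cost(\clus)
=\sum_{C\in\clus}\sum_{x\in C}\|x-\mu_{C}\|^{2}
=\sum_{C\in\clus}\frac{1}{|C|}\sum_{\{x,y\}\subset C}\|x-y\|^{2},
\end{align}
where $\mu_{C}$ is the mean of $C$. Without supervision, it is NP-hard to approximate the minimum within some constant factor \citep{awasthi2015}. With unlimited time, no supervision is needed. The question is therefore \emph{how many queries does an efficient algorithm need?}

\citet{ailon2018} gave a $(1+\varepsilon)$-approximation that makes $\poly(k/\varepsilon)$ queries and runs in time polynomial in $n$, $d$ and $1/\varepsilon$. They also proved, under the Exponential Time Hypothesis, that $\Omega(k/\polylog k)$ queries are necessary. \citet{chien2018} obtained a bound cubic in $k$ when no cluster is small, and a short argument with coresets gives a nearly quadratic bound in general (Section~\ref{sec:alg}). To our knowledge, no superlinear lower bound has been proved. Closing the gap between $k$ and $k^{2}$ raises three questions:
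\begin{itemize}
\item[(a)] \emph{Can geometry shorten the search for a cluster?} The quadratic algorithm examines about $k$ points and compares each with up to $k$ representatives. In the absence of side information, order $k$ comparisons per point are needed to recover a partition \citep[see e.g.][]{mazumdar2017}. Here, however, the algorithm knows every distance, and it could try the most promising comparisons first.
\item[(b)] \emph{Can a counting argument go further?} The lower bounds of \citet{ashtiani2016} and \citet{ailon2018} enumerate all possible sequences of answers, so they apply to any oracle with binary answers. Since $k\poly(\log k,1/\varepsilon)$ well-chosen bits suffice, this method cannot give an exponent above $1$. One must show instead that almost every query is wasted.
\item[(c)] \emph{What if the optimum is unique?} In this case the input determines every answer, and there is no uncertainty for an adversary to exploit. The pairs that share a cluster must be hard to guess for computational reasons.
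\end{itemize}

\paragraph{Contributions} We prove that, unless $\NP\subseteq\Ppoly$, no algorithm running in time polynomial in the input size and $1/\varepsilon$ achieves a $(1+\varepsilon)$-approximation with $k^{2-\delta}\poly(1/\varepsilon,d,\log n)$ queries, for any $\delta>0$. The bound holds for randomized, adaptive algorithms and for instances with a unique optimum. Together with the coreset algorithm, it shows that the optimal exponent of $k$ is $2$ (Corollary~\ref{cor:exponent}). Our hard instances let $\varepsilon$ decrease with $k$, although under a stronger assumption $\varepsilon=1/\polylog k$ is enough (Theorem~\ref{thm:polylog}). We do not settle the case of a fixed constant $\varepsilon$; see Section~\ref{sec:conditions}.

\section{Clustering as a search for hidden directions}
\label{sec:setup}

This section fixes the model and the hardness assumptions. We first outline the argument in three steps:
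\begin{enumerate}
\item Build a point set with nearly $k$ special points, called anchors. Each anchor lies on nearly $k$ ``lines'', and any two points lie on at most one common line.
\item Give every anchor its own satisfiability problem. Arrange the distances so that the optimal cluster of the anchor lies on one line, whose direction is a random linear hash of the satisfying assignment.
\item Observe that a query tests at most one direction for one anchor. An algorithm with far fewer than $k^{2}$ queries therefore guesses the hash of a typical anchor better than chance, and this is enough to solve the problem attached to that anchor.
\end{enumerate}

\paragraph{Oracles and approximation schemes}
A \emph{$k$-clustering} is a partition of $P$ into exactly $k$ nonempty parts, and $\OPT$ is the minimum of \eqref{eq:cost} over all $k$-clusterings. The oracle holds a fixed optimal $k$-clustering. Given two distinct points, it reports whether they lie in the same part. An algorithm receives $(P,k)$, may use randomness, and may choose its queries adaptively. It \emph{achieves a $(1+\varepsilon)$-approximation} if, with probability at least $2/3$, it returns a $k$-clustering of cost at most $(1+\varepsilon)\OPT$. An algorithm that returns centers is covered as well: assign each point to its nearest center, and split clusters until there are $k$ of them. A \emph{fully polynomial scheme} takes $\varepsilon$ as an input and achieves a $(1+\varepsilon)$-approximation in time polynomial in the input length and $1/\varepsilon$.

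\paragraph{Hardness assumptions}
Our main assumption is $\NP\not\subseteq\Ppoly$, i.e. 3SAT has no circuits of polynomial size. For one result we use the following stronger version:
\begin{itemize}
\item[(H)] There is $\gamma\in(0,1)$ such that, for infinitely many $N$, 3SAT on $N$ variables has no circuit of size $2^{N^{\gamma}}$.
\end{itemize}
We regard a 3CNF as a set of clauses with at most three literals each, so there are at most $(2N+1)^{3}$ clauses on $N$ variables. Let $\uniq_{N}$ be the set of 3CNFs $\phi$ on $N$ variables with exactly one satisfying assignment, which we denote by $w(\phi)\in\F_{2}^{N}$. A circuit \emph{solves} $\phi$ if it outputs $w(\phi)$ on input $\phi$. By the theorem of \citet{valiant1986}, small circuits that solve all of $\uniq_{N}$ yield small circuits for 3SAT (Lemma~\ref{lem:vv}).

\section{The hard instances}
\label{sec:instances}

Fix integers $N,D,r$, where $N$ is larger than an absolute constant and
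\begin{align}
\label{eq:params}
D\ge2,\qquad 2^{r}\ge N^{11},\qquad m:=rD\le N.
\end{align}
Let $q$ be a prime with $2D2^{r}<q\le4D2^{r}$, and put
\begin{align*}
t:=N^{4},\qquad B:=2t(t+1),\qquad L:=\lfloor 2^{m}/(2q)\rfloor.
\end{align*}
Note that $t<B<q$. Since $2^{m}\ge2^{2r}\ge2q$, we also have $L\ge2^{m}/(4q)$.

Two ingredients of the construction are known. The encoding of a constraint system as a clique of consistent partial assignments is the one used by \citet{feige1996}. The use of cosets of a Reed--Solomon code, to obtain many equally close pairs between classes and none within a class, is taken from the work of \citet{karthik2019} on the closest pair problem.

\paragraph{Constraint systems}
Given a 3CNF $\phi$ on $N$ variables, a matrix $A\in\F_{2}^{m\times N}$ and a vector $c\in\F_{2}^{m}$, we define a system $\Psi(\phi,A,c)$. Its Boolean variables are $w\in\F_{2}^{N}$, $v\in\F_{2}^{m}$ and $y_{ij}$ for $1\le i\le m$, $0\le j\le N$. Its constraints are the clauses of $\phi$, applied to $w$, together with
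\begin{align*}
y_{i0}=c_{i},\qquad y_{ij}=y_{i,j-1}+A_{ij}w_{j}\quad(1\le j\le N),\qquad v_{i}=y_{iN}.
\end{align*}
There are at most $2N^{2}$ variables, each of them appears in some constraint, and each constraint involves at most three of them. There are at most $t-D$ constraints, so after repeating some we may index them by $D+1,\ldots,t$. If $\phi\in\uniq_{N}$, then the system has exactly one solution, and in this solution $v=Aw(\phi)+c$.

\paragraph{Types}
Split $v$ into $D$ blocks $v^{(1)},\ldots,v^{(D)}$ of $r$ bits each. A \emph{type} is a pair $\tau=(j,\alpha)$ consisting of a \emph{slot} $j\in\{1,\ldots,t\}$ and a partial assignment $\alpha$ of the variables. If $j\le D$, then $\alpha$ assigns exactly the block $v^{(j)}$. If $j>D$, then $\alpha$ assigns at most three variables. Two types are \emph{compatible} if their slots differ and their assignments do not conflict. A system \emph{accepts} $(j,\alpha)$ if $j\le D$, or if $\alpha$ assigns exactly the variables of the $j$th constraint and satisfies it.

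The number $h$ of types satisfies $t\le h\le D2^{r}+t(4N^{2}+1)^{3}<q$. We can therefore give the types distinct nonzero coefficients $a_{\tau}\in\F_{q}$. We also give the $D2^{r}$ types with slot at most $D$ distinct elements $z_{\tau}\in\F_{q}$, and say that such a type \emph{names} the position $z_{\tau}$. The other types name no position. For $v\in\F_{2}^{m}$, define
\begin{align*}
p_{v}(X):=\prod_{j=1}^{D}\big(X-z_{(j,v^{(j)})}\big)\in\F_{q}[X].
\end{align*}
This polynomial is monic with $D$ distinct roots, and it determines $v$.

\paragraph{Anchors and satellites}
Our points are indexed by polynomials over $\F_{q}$. The \emph{anchors} are $L$ fixed, distinct polynomials of degree less than $D$. Each anchor $\ell$ carries its own system $\Psi_{\ell}=\Psi(\phi_{\ell},A_{\ell},c_{\ell})$. The \emph{satellites of type $\tau$} are the $q^{D}$ polynomials of degree $D$ with leading coefficient $a_{\tau}$. There are $n=hq^{D}+L$ points in all, and we ask for $k:=n-tL$ clusters. Since $tL\le q^{D}/2$,
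\begin{align}
\label{eq:sizes}
q^{D}\le k\le n\le\min\{2k,\,q^{D+1}\}.
\end{align}
Two distinct points $f,g$ are \emph{linked} if all of the following hold:
\begin{itemize}
\item[(L1)] They are satellites of compatible types, or one is an anchor whose system accepts the type of the other.
\item[(L2)] They agree at every position named by the type of $f$ or the type of $g$.
\item[(L3)] They agree at exactly $D$ elements of $\F_{q}$.
\end{itemize}
The next proposition places the points in Euclidean space so that linked pairs are the closest pairs. The important feature is that the relative gap in squared distance is $1/\poly(q)$, although there are more than $q^{D}$ points.

\begin{prop}
\label{prop:embed}
From the systems $(\Psi_{\ell})$ one can compute, in time $\poly(k)$, distinct vectors $x_{f}\in\{0,1\}^{d}$ with $d\le q^{5}$ and a number $1<\Delta\le q^{3}$ such that $\|x_{f}-x_{g}\|^{2}=2(\Delta-\sigma(f,g))$ for all $f\ne g$, where
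\begin{align*}
\sigma(f,g)&=1 &&\text{for an anchor and a satellite that are linked,}\\
\sigma(f,g)&=0 &&\text{for two linked satellites,}\\
\sigma(f,g)&\le-B &&\text{for every other pair.}
\end{align*}
\end{prop}

\noindent
From now on we identify $f$ with $x_{f}$, and $P$ denotes the resulting point set.

\paragraph{Lines and planted clusters}
The \emph{line of anchor $\ell$ with direction $v\in\F_{2}^{m}$} is
\begin{align*}
\Lambda(\ell,v):=\{\ell\}\cup\{\ell+a_{\tau}p_{v}:\tau\text{ a type}\}.
\end{align*}
A tuple of directions $(v_{\ell})$, one for each anchor, is \emph{admissible} if the lines $\Lambda(\ell,v_{\ell})$ are pairwise disjoint. We call $(P,k)$ a \emph{hard instance} if every $\phi_{\ell}$ belongs to $\uniq_{N}$ and the directions
\begin{align*}
v_{\ell}:=A_{\ell}w(\phi_{\ell})+c_{\ell}
\end{align*}
are admissible. In this case, each slot has exactly one type that is accepted by $\Psi_{\ell}$ and agrees with its solution. The \emph{planted cluster} $C_{\ell}\subset\Lambda(\ell,v_{\ell})$ consists of $\ell$ and the $t$ satellites $\ell+a_{\tau}p_{v_{\ell}}$ of these types. Note that $P$ can be computed without knowing any of the solutions or planted clusters.

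\section{Complexity results}
\label{sec:theory}

We first identify the optimal clustering of a hard instance, then turn a clustering algorithm into a circuit, and finally choose the parameters. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The optimal clustering}

\begin{prop}
\label{prop:opt}
A hard instance has a unique optimal $k$-clustering. It consists of the $L$ planted clusters, with every other point forming a singleton. Moreover, every $k$-clustering of cost at most $(1+q^{-5})\OPT$ has at least $3L/4$ of the planted clusters among its parts.
\end{prop}

\noindent
Thus the oracle answers ``yes'' exactly when both points lie in one planted cluster, and a successful algorithm must find most of these clusters.

\subsection{From queries to circuits}

There are $2^{m}L$ lines. The following theorem shows that an efficient algorithm cannot do much better than spending one query on each of them.

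\begin{thm}
\label{thm:reduction}
Fix parameters satisfying \eqref{eq:params}. Suppose that an algorithm achieves a $(1+q^{-5})$-approximation on every hard instance with these parameters, in time $T$ and with at most
\begin{align*}
Q^{*}:=2^{m-7}L
\end{align*}
queries. Then there is a circuit of size $\poly(k,T)$ that solves every formula in $\uniq_{N}$.
\end{thm}

\noindent
Using $L\ge2^{m}/(4q)$, $2^{r}\ge q/(4D)$ and $k\le q^{D+1}$, we can compare this threshold with $k^{2}$:
\begin{align}
\label{eq:threshold}
Q^{*}\ge\frac{2^{2rD}}{512\,q}\ge\frac{k^{2}}{512\,q^{3}(4D)^{2D}}.
\end{align}

\subsection{Query complexity}

Taking $D$ to be a large constant gives our main lower bound.

\begin{thm}[Main lower bound]
\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$ and let $\delta\in(0,1)$. No randomized polynomial-time algorithm achieves a $(1+k^{-\delta})$-approximation with at most $k^{2-\delta}$ same-cluster queries for all large $k$. This remains true for instances $P\subset\{0,1\}^{d}$ that have $n\le2k$, $d\le k^{\delta}$ and a unique optimal clustering.
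\end{thm}

\noindent
Letting $D$ grow with $N$ makes the instances much larger relative to $1/\varepsilon$ and $d$.

\begin{thm}[Polylogarithmic accuracy]
\label{thm:polylog}
Assume \textup{(H)}. For every $\delta\in(0,1)$ there is $b>0$ such that no randomized polynomial-time algorithm achieves a $(1+(\log k)^{-b})$-approximation with at most $k^{2-\delta}$ same-cluster queries for all large $k$. This remains true for instances $P\subset\{0,1\}^{d}$ that have $n\le2k$, $d\le(\log k)^{b}$ and a unique optimal clustering.
\end{thm}

\noindent
Combining Theorem~\ref{thm:main} with the algorithm in Section~\ref{sec:alg} determines the exponent.

\begin{cor}[Optimal exponent]
\label{cor:exponent}
Assume $\NP\not\subseteq\Ppoly$. A fully polynomial scheme for $k$-means that makes $k^{a}\poly(1/\varepsilon,d,\log n)$ same-cluster queries exists if and only if $a\ge2$.
\end{cor}

\paragraph{Comparison to label queries}
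A label query returns the index of the optimal cluster containing a given point. Up to renaming the clusters, it can be simulated by at most $k$ same-cluster queries. Proposition~\ref{prop:upper} shows that $k\poly(\log k,1/\varepsilon)$ label queries suffice. By Corollary~\ref{cor:exponent}, the factor $k$ lost in the simulation cannot be replaced by $k^{1-\delta}\poly(1/\varepsilon,d,\log n)$, however the geometry is used.

\subsection{Discussion of conditions}
\label{sec:conditions}

Some hardness assumption is unavoidable, since no queries are needed if $\mathsf{P}=\NP$. Ours concerns circuits because the reduction hides one unsolved formula among many solved ones, and the solved ones are supplied as advice.

The hard instances do not depend on how the oracle breaks ties, since their optimum is unique. They also have no unusually small clusters: because $n\le2k$, every cluster has at least half the average size.

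The accuracy $\varepsilon$ in our theorems tends to zero as $k$ grows, whereas the nearly linear lower bound of \citet{ailon2018} holds for a fixed constant $\varepsilon$. Our results therefore improve on theirs for fully polynomial schemes, but do not subsume it. In particular, we do not exclude an algorithm with $k^{2-\delta}$ queries whose running time is exponential in $1/\varepsilon$. We leave this case open.

\section{A matching algorithm}
\label{sec:alg}

The upper bound is a routine consequence of known coresets, and we include it for completeness. A subset $P'\subset P$ with nonnegative weights $u_{x}$ is an \emph{$\varepsilon$-coreset} if, for every nonempty set $M\subset\R^{d}$ of at most $k$ centers,
\begin{align*}
\sum_{x\in P'}u_{x}\min_{\mu\in M}\|x-\mu\|^{2}\in(1\pm\varepsilon)\sum_{x\in P}\min_{\mu\in M}\|x-\mu\|^{2}.
\end{align*}
\citet{huang2020} give a polynomial-time sampling algorithm that, with probability at least $2/3$, returns an $\varepsilon$-coreset with $k\varepsilon^{-6}\polylog(k/\varepsilon)$ points.

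Compute an $(\varepsilon/3)$-coreset. Process its points one at a time, comparing each with one representative of every cluster found so far. This splits the coreset according to the oracle's clustering, using at most $k$ queries per point. Return the weighted means of the parts.

\begin{prop}
\label{prop:upper}
For $\varepsilon\in(0,1)$, this algorithm is a fully polynomial scheme that makes $k^{2}\varepsilon^{-6}\polylog(k/\varepsilon)$ same-cluster queries. It can also be implemented with $k\varepsilon^{-6}\polylog(k/\varepsilon)$ label queries.
\end{prop}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:embed}}

\begin{proof}
Divide the points into $h+1$ \emph{classes}: the anchors, and the satellites of each type. Let $Z_{\tau}$ be the set of positions named by $\tau$, so that $|Z_{\tau}|\le1$. Put $K:=(B+1)h\le q^{2}$. We use four groups of coordinates.
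\begin{itemize}
\item[(i)] For each $(z,y)\in\F_{q}^{2}$, there are $K$ coordinates. They equal $1$ in $x_{f}$ exactly when $f(z)=y$.
\item[(ii)] For each compatible pair $\{\tau,\tau'\}$ and each function $\eta:Z_{\tau}\cup Z_{\tau'}\to\F_{q}$, there are $B$ coordinates. They equal $1$ in $x_{f}$ exactly when $f$ has type $\tau$ or $\tau'$ and agrees with $\eta$.
\item[(iii)] For each type $\tau$ and each function $\eta:Z_{\tau}\to\F_{q}$, there are $B+1$ coordinates. They equal $1$ in $x_{f}$ exactly when $f$ agrees with $\eta$ and is either a satellite of type $\tau$ or an anchor whose system accepts $\tau$.
\item[(iv)] For each class, there are $K$ padding coordinates, which vanish on all other classes.
\end{itemize}
In (ii) and (iii), the empty set carries exactly one function. A satellite has at most $B(h-1)+B+1\le K$ ones in groups (ii) and (iii), and an anchor has at most $(B+1)h=K$. We set the padding coordinates so that every point has exactly $K$ ones in groups (ii)--(iv). Then $\|x_{f}\|^{2}=K(q+1)$ for all $f$, and
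\begin{align*}
d\le Kq^{2}+\tfrac12Bh^{2}q^{2}+(B+1)hq+(h+1)K\le q^{5}.
\end{align*}

Two distinct points agree in at most $D$ positions, since their difference is a nonzero polynomial of degree at most $D$. If they agree in at most $D-1$ positions, then they are not linked, and
\begin{align*}
\ip{x_{f}}{x_{g}}\le K(D-1)+K=KD.
\end{align*}
Suppose that they agree in exactly $D$ positions. Then $f-g$ has degree $D$, so they belong to different classes. Group (i) contributes $KD$ to the inner product and group (iv) contributes nothing. Groups (ii) and (iii) contribute nothing unless (L1) and (L2) hold. If these hold, the contribution is $B$ for two satellites and $B+1$ for an anchor and a satellite.

The claim follows with $\sigma(f,g):=\ip{x_{f}}{x_{g}}-KD-B$ and $\Delta:=K(q+1-D)-B$. Since $\sigma\le1<\Delta$, the vectors are distinct.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}

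\begin{proof}
For a nonempty set $C$ of points, define its \emph{gain}
\begin{align*}
G(C):=\frac{1}{|C|}\sum_{\{f,g\}\subset C}\sigma(f,g).
\end{align*}
By \eqref{eq:cost} and Proposition~\ref{prop:embed}, the cluster $C$ costs $(|C|-1)\Delta-2G(C)$. Since $n-k=tL$, every $k$-clustering satisfies
\begin{align}
\label{eq:gain}
\cost(\clus)=tL\Delta-2\sum_{C\in\clus}G(C).
\end{align}
By Lemma~\ref{lem:clique}, a planted cluster has gain $t/(t+1)$. We claim that any other set $C$, with $a$ anchors and $s$ satellites, has
\begin{align}
\label{eq:loss}
G(C)\le a\,\frac{t-1}{t}.
\end{align}
Only pairs consisting of an anchor and a satellite can have positive $\sigma$, so $G(C)\le as/(a+s)$. This proves \eqref{eq:loss} when $a=0$. For $a\ge1$ there are four cases.
\begin{itemize}
\item If $a\ge2$ and $s\le t$, then $G(C)\le at/(t+2)\le a(t-1)/t$.
\item If $a=1$ and $s<t$, then $G(C)\le s/(s+1)\le(t-1)/t$.
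\item If $a=1$ and $s=t$, then some pair in $C$ is not linked, by Lemma~\ref{lem:clique}. Hence $G(C)\le(t-B)/(t+1)<0$.
\item If $s>t$, then by convexity the number of pairs of satellites that share a slot is at least
\begin{align*}
\frac{s(s-t)}{2t}\ge\frac{s^{2}}{2t(t+1)}=\frac{s^{2}}{B}.
\end{align*}
These pairs are not linked, so $G(C)\le(as-s^{2})/(a+s)\le a/4\le a(t-1)/t$.
\end{itemize}

The planted clusters are disjoint, because the directions are admissible. Together with the remaining singletons they form a partition $\clus^{*}$ with $L+n-(t+1)L=k$ parts. Let $\clus$ be any $k$-clustering, and suppose that exactly $j$ planted clusters are not among its parts. Then exactly $j$ anchors lie in parts that are not planted. Since
\begin{align*}
\frac{t}{t+1}-\frac{t-1}{t}=\frac{2}{B},
\end{align*}
we obtain from \eqref{eq:gain} and \eqref{eq:loss} that
\begin{align*}
\cost(\clus)\ge\cost(\clus^{*})+4j/B.
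\end{align*}
If $j=0$, counting parts shows that $\clus=\clus^{*}$. Thus $\clus^{*}$ is the unique optimum. Finally, $\OPT\le tL\Delta\le tLq^{3}$, so $\cost(\clus)\le(1+q^{-5})\OPT$ implies $j\le BtL/(4q^{2})\le L/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
We may assume that the algorithm respects its time and query bounds on every input and for every sequence of answers, by stopping it when necessary. We also add a final stage: for each anchor that is not a singleton in the output, the algorithm queries that anchor against one other member of its cluster. The total number of queries is then at most
\begin{align*}
Q^{*}+L\le2^{m-6}L.
\end{align*}
Fix a nonempty set $S\subset\uniq_{N}$. Steps 1--4 construct a circuit of size $\poly(k,T)$ that solves at least a $2^{-m-2}$ fraction of $S$, where the polynomial does not depend on $S$.

\medskip\noindent
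\emph{Step 1: A typical cluster is found with few attempts.}
For every anchor $\ell$, draw $\phi_{\ell}$ uniformly from $S$ and $A_{\ell}$ uniformly from $\F_{2}^{m\times N}$. Draw $(v_{\ell})$ uniformly from the set of admissible tuples, which is nonempty by Lemma~\ref{lem:lines}. Draw the coins $\omega$ of the algorithm and a uniform anchor $I$. All these choices are independent. Set
\begin{align*}
c_{\ell}:=v_{\ell}+A_{\ell}w(\phi_{\ell}).
\end{align*}
This defines a hard instance, on which we run the algorithm with the true oracle.

By Proposition~\ref{prop:opt} and the added final stage, some query has both of its points in $C_{I}$ with probability at least $\frac23\cdot\frac34=\frac12$. Say that a query is an \emph{attempt at $\ell$ with direction $v$} if both of its points lie on $\Lambda(\ell,v)$. By Lemma~\ref{lem:lines}, each query is an attempt for at most one pair $(\ell,v)$. Hence at most $L/4$ anchors receive more than $R:=2^{m-4}$ attempts. It follows that, with probability at least $1/4$,
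\begin{align}
\label{eq:event}
\text{one of the first $R$ attempts at $I$ has both points in $C_{I}$.}
\end{align}

\medskip\noindent
\emph{Step 2: Simulating the oracle.}
Let
\begin{align*}
W:=\big(I,\ \omega,\ (\phi_{\ell},w(\phi_{\ell}),A_{\ell},c_{\ell})_{\ell\ne I}\big).
\end{align*}
In the \emph{simulated run}, the algorithm has the same input and coins, but a query is answered ``yes'' exactly when both points lie in one cluster $C_{\ell}$ with $\ell\ne I$. Let $V$ be the list of directions of the first $R$ attempts at $I$ in the simulated run, padded with zero vectors to length $R$. This list can be computed in time $\poly(k,T)$ from $(W,\phi_{I},A_{I},c_{I})$, without knowing $w(\phi_{I})$. It is well defined for every value of $c_{I}$, whether or not the resulting instance is hard.

The true and simulated runs coincide until the first query inside $C_{I}$ has been asked. That query is an attempt at $I$ with direction $v_{I}$. Therefore \eqref{eq:event} implies $v_{I}\in V$, and
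\begin{align}
\label{eq:list}
\pr(v_{I}\in V)\ge1/4.
\end{align}

\medskip\noindent
\emph{Step 3: Predicting the hash.}
Conditionally on $(W,\phi_{I},A_{I})$, the direction $v_{I}$ is uniform among those whose line avoids the other $L-1$ chosen lines. By Lemma~\ref{lem:lines}, there are at least $2^{m-1}$ such directions. Now change the experiment by drawing $v_{I}$ uniformly from all of $\F_{2}^{m}$, independently of $(W,\phi_{I},A_{I})$, and again setting $c_{I}=v_{I}+A_{I}w(\phi_{I})$. Every outcome keeps at least half of its probability. By \eqref{eq:list}, the event $v_{I}\in V$ now has probability at least $1/8$.

In the new experiment, $W$, $\phi_{I}$, $A_{I}$ and $c_{I}$ are independent, and the last three are uniform. Choose an independent uniform index $J\in\{1,\ldots,R\}$. Then
\begin{align*}
\pr\big(V_{J}+c_{I}=A_{I}w(\phi_{I})\big)\ge\frac{1}{8R}=2\cdot2^{-m}.
\end{align*}
By averaging, we can fix values of $(W,c_{I},J)$ for which this bound still holds. Hard-wiring them gives a circuit $F$ of size $\poly(k,T)$ such that
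\begin{align*}
\pi(\phi):=\pr_{A}\big(F(\phi,A)=Aw(\phi)\big)
\end{align*}
has average at least $2\cdot2^{-m}$ over $\phi\in S$. Since $\pi\le1$, at least a $2^{-m-1}$ fraction of the formulas in $S$ satisfy $\pi(\phi)\ge\frac32\cdot2^{-m}$.

\medskip\noindent
\emph{Step 4: Recovering the assignment.}
For each such $\phi$, Lemma~\ref{lem:gl} applied to $F(\phi,\cdot)$ produces a list that contains $w(\phi)$ with probability at least $1/2$. We identify $w(\phi)$ by testing the candidates against $\phi$. Fixing the coins of this procedure by averaging, we obtain a circuit that solves at least a $2^{-m-2}$ fraction of $S$. Its size is $\poly(k,T)$, because $N\le2^{m}\le k$.

\medskip\noindent
\emph{Step 5: Solving every formula.}
We finish with the usual greedy covering argument for nonuniform advice \citep[cf.][]{ko1983}. Start from $S=\uniq_{N}$, construct the circuit above, remove from $S$ the formulas that it solves, and repeat. Since $|\uniq_{N}|\le2^{(2N+1)^{3}}$, the set is empty after at most $2^{m+2}(2N+1)^{3}$ rounds. The final circuit runs all of these circuits and returns an output that satisfies the input formula.
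\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:polylog}}

In both proofs, hard instances have $n\le2k$ by \eqref{eq:sizes} and a unique optimum by Proposition~\ref{prop:opt}. Their length is $\poly(k)$, so a polynomial-time algorithm has $T=\poly(k)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D=\lceil5/\delta\rceil$ and $r=\lceil11\log_{2}N\rceil$. Then \eqref{eq:params} holds for all large $N$, and $k=\poly(N)$. By \eqref{eq:sizes}, $q^{5}\le k^{\delta}$. Hence $d\le k^{\delta}$ and $k^{-\delta}\le q^{-5}$. For large $N$ we also have $512(4D)^{2D}\le q^{2}$, so \eqref{eq:threshold} gives $Q^{*}\ge k^{2}/q^{5}\ge k^{2-\delta}$.

An algorithm as in the statement would thus satisfy the hypothesis of Theorem~\ref{thm:reduction} for all large $N$. This gives circuits of size $\poly(N)$ that solve $\uniq_{N}$, and Lemma~\ref{lem:vv} yields $\NP\subseteq\Ppoly$.
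\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
Let $\gamma$ be as in (H), let $\kappa$ be the constant in Lemma~\ref{lem:vv}, and put $\beta=\gamma/(2\kappa)$. Take
\begin{align*}
D=\lceil N^{\beta/2}\rceil,\qquad r=\lceil(11/\delta)\log_{2}N\rceil,\qquad b=130/(\beta\delta).
\end{align*}
For all large $N$, condition \eqref{eq:params} holds, $4D\le N$, and $N^{11/\delta}\le q\le N^{13/\delta}$. Since $\log k\ge D\ge N^{\beta/2}$, we have $q^{5}\le(\log k)^{b}$, which gives the required bounds on the dimension and the accuracy. Moreover,
\begin{align*}
(4D)^{2D}\le N^{2D}\le q^{2\delta D/11}\le k^{2\delta/11},
\end{align*}
and $512q^{3}\le k^{\delta/2}$ for large $N$. Hence $Q^{*}\ge k^{2-\delta}$ by \eqref{eq:threshold}.

If an algorithm as in the statement existed, Theorem~\ref{thm:reduction} would give circuits of size $\poly(k)$ that solve $\uniq_{N}$. As $\log k=O(N^{\beta/2}\log N)$, their size is at most $2^{N^{\beta}}$ for large $N$. By Lemma~\ref{lem:vv}, 3SAT would then have circuits of size $N^{\kappa}2^{N^{\gamma/2}}\le2^{N^{\gamma}}$ for all large $N$, contradicting (H).
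\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
The bounds on time and queries follow from the size of the coreset. For a coreset point $x$, let $\mu^{*}(x)$ be the mean of its optimal cluster, and let $\widehat\mu(x)$ be the weighted mean of the coreset points in that cluster. A weighted mean minimizes the weighted sum of squared distances, so
\begin{align*}
\sum_{x\in P'}u_{x}\|x-\widehat\mu(x)\|^{2}\le\sum_{x\in P'}u_{x}\|x-\mu^{*}(x)\|^{2}.
\end{align*}
In an optimal clustering, every point is assigned to a nearest cluster mean. The right side is therefore the coreset cost of the optimal centers, which is at most $(1+\varepsilon/3)\OPT$. The left side is at least the coreset cost of the returned centers. Their cost on $P$ is thus at most $\frac{1+\varepsilon/3}{1-\varepsilon/3}\OPT\le(1+\varepsilon)\OPT$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponent}}

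\begin{proof}
For $a\ge2$, use Proposition~\ref{prop:upper} and $k\le n$. Conversely, suppose that a fully polynomial scheme makes $O(k^{a}(d\varepsilon^{-1}\log n)^{b})$ queries with $a<2$. We may assume $a\ge0$ and $b\ge1$. Put $\delta=(2-a)/(2b+2)$ and run the scheme with $\varepsilon=1/\lceil k^{\delta}\rceil$. On instances with $n\le2k$ and $d\le k^{\delta}$, it runs in polynomial time and makes $O(k^{2-2\delta}\log^{b}k)$ queries. This is at most $k^{2-\delta}$ for large $k$, contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{Additional lemmas}

\subsection{Lemma~\ref{lem:lines}}

\begin{lemma}
\label{lem:lines}
Two distinct points lie on $\Lambda(\ell,v)$ for at most one pair $(\ell,v)$. Furthermore, fix an anchor $\ell$, and choose one line for each member of some set of other anchors. Then at least $2^{m-1}$ lines of $\ell$ are disjoint from all the chosen lines. In particular, admissible tuples exist.
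\end{lemma}

\begin{proof}
Let $f\ne g$ lie on $\Lambda(\ell,v)$, and let $a$ and $a'$ be their coefficients of $X^{D}$. Then $a\ne a'$, $p_{v}=(f-g)/(a-a')$ and $\ell=f-ap_{v}$. Thus $f$ and $g$ determine $(\ell,v)$.

The chosen lines do not contain $\ell$, and they contain at most $hL\le2^{m-1}$ satellites in total. By the first claim, each of these satellites lies on at most one of the $2^{m}$ lines of $\ell$. This proves the second claim. Choosing directions one anchor at a time gives an admissible tuple.
\end{proof}

\subsection{Lemma~\ref{lem:clique}}

The next lemma explains the role of the named positions: they force the direction of a cluster to equal the hash of the assignment that it encodes.

\begin{lemma}
\label{lem:clique}
In a hard instance, a set consisting of an anchor $\ell$ and $t$ satellites is pairwise linked if and only if it equals $C_{\ell}$.
\end{lemma}

\begin{proof}
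The types in $C_{\ell}$ are pairwise compatible and accepted by $\Psi_{\ell}$, so (L1) holds. Two members of $C_{\ell}$ differ by a nonzero scalar multiple of $p_{v_{\ell}}$, so they agree exactly at its $D$ roots. These roots are the positions named by the types in $C_{\ell}$. Hence (L2) and (L3) hold as well.

Conversely, suppose that $\ell$ and $t$ satellites are pairwise linked. By (L1), there is one satellite in each slot, their partial assignments do not conflict, and together these assignments satisfy every constraint of $\Psi_{\ell}$. They therefore form its unique solution, so the types are those of $C_{\ell}$. In particular, the satellites in slots $1,\ldots,D$ name the $D$ roots of $p_{v_{\ell}}$.

By (L2), at each of these roots every member of the set agrees with the satellite that names it. Hence every member agrees with $\ell$ at all $D$ roots. If $f$ is the member of type $\tau$, then $f-\ell$ has degree $D$, has leading coefficient $a_{\tau}$, and vanishes at these roots. Thus $f=\ell+a_{\tau}p_{v_{\ell}}$.
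\end{proof}

\subsection{Lemma~\ref{lem:gl}}

We use the theorem of \citet{goldreich1989} in the following form. Suppose that a possibly randomized procedure, given a uniform $\rho\in\F_{2}^{N}$, returns $\ip{\rho}{w}$ with probability at least $1/2+\theta$. Then an algorithm that is given $\theta$ and oracle access to this procedure can output, in time $\poly(N/\theta)$, a list that contains $w$ with probability at least $1/2$. The extension to several bits is standard \citep[Section~2.5]{goldreich2001}, and we include the short calculation.

\begin{lemma}
\label{lem:gl}
Let $w\in\F_{2}^{N}$, and let $F:\F_{2}^{m\times N}\to\F_{2}^{m}$ satisfy $\pi:=\pr_{A}(F(A)=Aw)\ge\frac32\cdot2^{-m}$ for a uniform matrix $A$. There is a randomized algorithm with oracle access to $F$ that runs in time $\poly(N,2^{m})$ and outputs a list containing $w$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
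Given a uniform $\rho\in\F_{2}^{N}$, draw a uniform nonzero $e\in\F_{2}^{m}$, draw $A$ uniformly subject to $A^{\top}e=\rho$, and return $\ip{e}{F(A)}$. Then $A$ is uniform and independent of $e$, and $\ip{\rho}{w}=\ip{e}{Aw}$. For every nonzero $y\in\F_{2}^{m}$ we have $\E_{e}(-1)^{\ip{e}{y}}=-1/(2^{m}-1)$. Hence
\begin{align*}
\E(-1)^{\ip{e}{F(A)}+\ip{\rho}{w}}
=\pi-\frac{1-\pi}{2^{m}-1}
=\frac{2^{m}\pi-1}{2^{m}-1}
\ge2^{-m-1}.
\end{align*}
Apply the Goldreich--Levin theorem with $\theta=2^{-m-2}$.
\end{proof}

\subsection{Lemma~\ref{lem:vv}}

\begin{lemma}
\label{lem:vv}
There is an absolute integer constant $\kappa\ge1$ with the following property. If, for all large $N$, some circuit of size $s(N)$ solves every formula in $\uniq_{N}$, then for all large $N$, 3SAT on $N$ variables has a circuit of size $N^{\kappa}s(N^{\kappa})$.
\end{lemma}

\begin{proof}
\citet{valiant1986} give a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable formulas, and sends a satisfiable formula on $N$ variables to a uniquely satisfiable one with probability $\Omega(1/N)$. Introducing a variable for each gate converts the output to a 3CNF without changing its number of solutions. For a large enough constant $\kappa$, we pad this 3CNF with fixed unit clauses so that it has exactly $N^{\kappa}$ variables.

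Run the given circuit on the padded formula, and accept if its output satisfies the unpadded 3CNF. This procedure never accepts an unsatisfiable input. After $O(N^{4})$ independent repetitions, it rejects a satisfiable input with probability less than $2^{-(2N+1)^{3}}$. By a union bound over all inputs, one choice of the coins is always correct \citep{adleman1978}. Apart from the $O(N^{4})$ calls to the given circuit, the work is a fixed polynomial in $N$, so the size bound holds when $\kappa$ is large enough.
\end{proof}

\end{document}
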